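\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\step}[1]{\par\medskip\underline{#1}\enspace}

\title{Chattering Optima for Minimum-Fuel In-Plane Keplerian Maneuvers Arbitrarily Close to the HCW Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-time, constant-mass, in-plane minimum-fuel transfers with independently bounded thrust along the radial and along-track axes of a circular reference orbit. In the Hill--Clohessy--Wiltshire (HCW) model, ten switches suffice within one orbit. We prove that no finite number suffices under inverse-square gravity, however small the common scale $\eps$ of thrust and separation. For every duration, every ratio of thrust bounds, and either axis, there is an open set of scaled boundary data on which, for all small $\eps>0$, the global optimum is unique, has an intermediate-thrust arc, and switches infinitely often on that axis. On these sets and for large $n$, the best bang/off control with at most $n$ switches has relative excess fuel of exact order $\eps n^{-4}$ for the radial axis and $\eps^2n^{-4}$ for the along-track axis. For durations below one orbit and small $\eps$, the ten-switch bound persists near every nonsingular target in the interior of the HCW reachable set.
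\end{abstract}

\section{Introduction}

Rendezvous and formation maneuvers near a circular orbit are usually planned with the Hill--Clohessy--Wiltshire (HCW) equations~\cite{cw}. When thrust and separation are small, a given control produces almost the same trajectory in this linear model as under inverse-square gravity. It is tempting to expect that the optimal firing sequence carries over as well, with slightly corrected event times.

The linear firing sequences are well understood. H\'ajek~\cite{hajek} obtains finite bang/off optima for linear systems. Carter~\cite{carter84,carter87} counts the switches and classifies the singular HCW solutions for a steerable thruster, and van der Ha~\cite{vdh} bounds the along-track switches. For independent radial and along-track bounds, Inci and Boyacioglu~\cite{ib} prove that, within one orbit, some optimum has at most four radial and six along-track switches. They identify two singular classes, in which the radial or the along-track switching function stays on a threshold. A singular target typically has many optimal controls, and they choose one with at most five switches by minimizing an auxiliary moment.

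The nonlinear problem has a different theory. Fuller~\cite{fuller} found optimal controls that chatter, meaning that they switch infinitely often in finite time, and Kupka~\cite{kupka} showed that chattering extremals survive perturbation of the system. For a steerable thruster in a gravitational field, Robbins~\cite{robbins} showed that intermediate-thrust arcs have order at least two. The resulting chattering extremals are studied in~\cite{marchal,zb,ccc}. Morelli et al.~\cite{morelli} give necessary conditions for singular spacecraft arcs, and Agrachev et al.~\cite{abm} give local optimality conditions for singular extremals with $L^1$ cost. Chattering also occurs in minimum-time tilting maneuvers~\cite{ztc}, and Caponigro et al.~\cite{cgpt} estimate the cost of suppressing it with a total-variation penalty.

These works do not say which of the many singular HCW optima is selected by the gravity terms that the linearization discards, or whether the true optimum obeys any switch bound. We also know of no published open set of fixed-endpoint two-body transfers whose global minimum-fuel controls are proved to chatter.

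We keep the thrusters, frame, and cost of~\cite{ib} and restore inverse-square gravity. Thrust and separation are both proportional to a parameter $\eps$, and $\eps=0$ is the HCW problem. There are three main results.
\begin{enumerate}
\item \textbf{Persistence at nonsingular data.} Suppose that the duration is below one orbit and that the target is nonsingular and interior to the HCW reachable set. For nearby data and small $\eps$, every exact optimum has at most four radial and six along-track switches (Proposition~\ref{prop:regular}).
\item \textbf{Chattering in both singular classes.} For every duration and every pair of thrust bounds, each singular class contains an open set of boundary data on which, for all small $\eps>0$, the exact optimum is unique, has an intermediate-thrust arc, and chatters (Proposition~\ref{prop:main}). With equal thrust bounds and a duration below $1/\sqrt2$ orbits, this occurs even for rendezvous with the reference point (Corollary~\ref{cor:rdv}).
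\item \textbf{Cost of a switch budget.} On these open sets and for large $n$, the relative excess fuel of the best bang/off control with at most $n$ switches lies between two positive multiples of $\eps n^{-4}$ in the radial class and of $\eps^2n^{-4}$ in the along-track class (Proposition~\ref{prop:price}).
\end{enumerate}

Resolving a degenerate linearized transfer by higher-order terms is a classical idea in impulsive trajectory theory~\cite{marec}. Here it leads to a fourth-order equation of Fuller type for the rescaled distance between the switching function and its threshold. The equation appears at order $\eps$ in the radial class. In the along-track class the order-$\eps$ terms cancel, and it appears at order $\eps^2$. An exact fuel identity then compares the chattering control with every feasible control.

We assume planar motion, constant mass, and thrust axes fixed in the local-vertical local-horizontal (LVLH) frame of the reference orbit. We do not classify all singular data or give numerical values for the admissible range of $\eps$.

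\section{Problem Formulation}

\subsection{Exact In-Plane Relative Dynamics}

Choose units in which the reference orbit has radius and mean motion one, so its period is $T=2\pi$. In the LVLH frame, let the relative position be $\eps q$, with $q=(x,y)$, and let the thrust acceleration be $\eps u$, with $u=(u_x,u_y)$. The exact equations of motion are
\begin{equation}
\cL q=u+\eps g(q),\qquad
\cL q\coloneqq(\ddot x-2\dot y-3x,\ \ddot y+2\dot x),
\label{eq:dyn}
\end{equation}
where
\[
\eps^2g(q)=(1-r^{-3})\,(1+\eps x,\ \eps y)-(3\eps x,\ 0),\qquad
r^2=(1+\eps x)^2+\eps^2y^2.
\]
For bounded $q$, the function $g$ is analytic in $(q,\eps)$ near $\eps=0$, and
\begin{equation}
g_x=-3x^2+\tfrac32y^2+O(\eps),\qquad
g_y=3xy+\eps\hat g,\qquad
\hat g=-6x^2y+\tfrac32y^3+O(\eps).
\label{eq:g}
\end{equation}
We write $\mathbf x=(q,\dot q)$ and $\ell=\dot y+2x$. At $\eps=0$, Eq.~\eqref{eq:dyn} is the HCW system
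\begin{equation}
\dot\ell=u_y,\qquad \ddot x=2\ell-x+u_x,\qquad \dot y=\ell-2x.
\label{eq:hcw}
\end{equation}

\subsection{Fixed-Time Transfers}

Fix a duration $h>0$ and bounds $U_x,U_y>0$. A measurable control is admissible if $|u_x|\le U_x$ and $|u_y|\le U_y$. For boundary data $b=(\mathbf x_0,\mathbf x_f)\in\mathbb R^8$, an admissible control is feasible if it steers Eq.~\eqref{eq:dyn} from $\mathbf x_0$ to $\mathbf x_f$ in time $h$. Problem $\cP(b,\eps)$ is to minimize
\[
J(u)=\int_0^h\bigl(|u_x|+|u_y|\bigr)\,dt
\]
over feasible controls. We identify controls that agree almost everywhere, and integrals without limits run over $[0,h]$. A control is bang/off if each component takes only its two extreme values and zero. The switch counts on the two axes are $n_x$ and $n_y$.

For bounded data and small $\eps$, Gronwall's inequality shows that all admissible trajectories exist on $[0,h]$ and are bounded in $W^{2,\infty}$. They differ by $O(\eps)$ in $C^1$ from the HCW trajectories with the same controls. We call $b$ \emph{interior} if $\mathbf x_f$ is in the interior of the set reachable from $\mathbf x_0$ at time $h$ under the HCW dynamics. This set is convex.

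\subsection{Pontryagin Conditions and an Exact Fuel Identity}

Let $p=(\lambda_x,\lambda_y)$ be the costate of the velocity. By the minimum principle~\cite{lm}, an optimum has multipliers $(p_0,p)\ne0$, with $p_0\ge0$, such that
\begin{equation}
\cL p=\eps\,Dg(q)^\top p,\qquad
u(t)\ \text{minimizes}\ p_0(|v_x|+|v_y|)+p(t)\cdot v
\label{eq:pmp}
\end{equation}
over admissible values $v$, for almost every $t$. A feasible solution of these conditions is an extremal. It is normal if $p_0>0$, in which case we take $p_0=1$. An axis then coasts where its switching function lies in $(-1,1)$, and fires fully against the sign of that function outside $[-1,1]$.

The solutions of $\cL p=0$ are
\begin{equation}
\lambda_x=a_1\sin t+a_2\cos t-2d,\qquad
\lambda_y=2a_1\cos t-2a_2\sin t+3dt+e.
\label{eq:free}
\end{equation}
We call $b$ \emph{singular} if $\cP(b,0)$ has a normal extremal with $\lambda_x$ or $\lambda_y$ identically $1$ or $-1$. These are the two singular classes of~\cite{ib}.

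\begin{lemma}\label{lem:limit}
Let $b$ be interior. Then $\cP(b',\eps)$ has an optimum for all $(b',\eps)$ near $(b,0)$. Suppose that $(b_\nu,\eps_\nu)\to(b,0)$ and that $(q_\nu,u_\nu,p_\nu)$ are extremals of $\cP(b_\nu,\eps_\nu)$. Along a subsequence they are normal and converge to a normal extremal of $\cP(b,0)$, with $q_\nu$ converging in $C^1$, $u_\nu$ weakly in $L^2$, and $p_\nu$ in $C^3$.
\end{lemma}
\begin{proof}
Choose five admissible controls whose HCW endpoints span a simplex with $\mathbf x_f$ in its interior. On their convex combinations, the perturbed endpoint map is uniformly close to the affine HCW map, so Brouwer's theorem gives feasibility. Weak compactness of the controls and lower semicontinuity of $J$ give an optimum.

Scale $(p_{0,\nu},p_\nu(0),\dot p_\nu(0))$ to unit length. A subsequence converges in the stated senses, by the state equation, the costate equation, and the derivative of the latter. The integrated minimum condition passes to the limit by lower semicontinuity. If the limit had $p_0=0$, then $\mathbf x_f$ would minimize a nonzero linear function over the HCW reachable set. This is impossible for interior data.
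\end{proof}

Call a function $\xi=(\xi_x,\xi_y)\in W^{2,\infty}$ \emph{clamped} if $\xi$ and $\dot\xi$ vanish at $0$ and $h$. Integration by parts gives $\int p\cdot\cL\xi=\int\cL p\cdot\xi$ for such functions. Let $(q,u,p)$ be a normal extremal and $(\tilde q,\tilde u)$ a feasible pair with the same data. Put $\xi=\tilde q-q$ and $\delta u=\tilde u-u$. For a function $f$ of position, put $\delta f=f(\tilde q)-f(q)$ and $R[f]=\delta f-Df(q)\xi$. Since $\cL\xi=\delta u+\eps\,\delta g$, Eq.~\eqref{eq:pmp} gives $\int p\cdot\delta u=-\eps\int p\cdot R[g]$. Therefore
\begin{equation}
J(\tilde u)-J(u)=E_x+E_y+\eps\int p\cdot R[g],
\label{eq:identity}
\end{equation}
where, for $l\in\{x,y\}$, the minimum condition gives
\begin{equation}
E_l\coloneqq\int\bigl(|\tilde u_l|-|u_l|+\lambda_l\,\delta u_l\bigr)
\ge\int\bigl||\lambda_l|-1\bigr|\,|\delta u_l|.
\label{eq:gap}
\end{equation}
In particular, every normal HCW extremal is optimal, and every HCW optimum for the same data satisfies the minimum condition with its costate.

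\section{At Most Ten Switches near Nonsingular Data}

The root counts in~\cite{vdh,ib} also hold with multiplicities. They are therefore stable unless a switching function coincides with a threshold.

\begin{proposition}\label{prop:regular}
Let $h<T$, and let $b$ be interior and not singular. For all $(b',\eps)$ near $(b,0)$, every optimum of $\cP(b',\eps)$ is bang/off with $n_x\le4$ and $n_y\le6$.
\end{proposition}
\begin{proof}
Otherwise there are optima with $(b_\nu,\eps_\nu)\to(b,0)$ and a sign $\sigma$ such that either every $\lambda_{x,\nu}-\sigma$ has three zeros or every $\lambda_{y,\nu}-\sigma$ has four. Pass to the limit with Lemma~\ref{lem:limit}. By $C^3$ convergence and Rolle's theorem, the corresponding limit function has at least as many zeros in $[0,h]$, counted with multiplicity. Hence $\lambda_x-\sigma$ or $\dot\lambda_y$ has three zeros with multiplicity. By Eq.~\eqref{eq:free}, this function is a constant plus a sinusoid, so it vanishes identically because $h<2\pi$. Then $\lambda_x\equiv\sigma$ or $\lambda_y\equiv\sigma$, and $b$ is singular.
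\end{proof}

\section{A Fourth-Order Switching Law near Singular Data}

From now on, $i$ denotes the singular axis and $j$ the other axis. We use the singular HCW costates
\begin{equation}
p^*=(-1,\ e+\tfrac32t)\quad(i=x),\qquad p^*=(0,-1)\quad(i=y).
\label{eq:pstar}
\end{equation}
If $i=x$, we require that $\lambda_y^*$ cross a threshold in $(0,h)$ and that $|\lambda_y^*|\ne1$ at both endpoints. In both classes, the minimum condition allows any $u_i\in[0,U_i]$ and determines a control $u_j^*$ on the other axis. This control has one or two switches if $i=x$ and is zero if $i=y$. Set $k=1$ if $i=x$ and $k=2$ if $i=y$.

\subsection{Rescaled Switching Functions}

Define $m(q)=\tfrac12\dot x-y$, so that
\begin{equation}
2\,\frac{d}{dt}m(q)=3x+(\cL q)_x.
\label{eq:m}
\end{equation}
Consider an exact normal extremal with $\eps>0$ and $p$ close to $p^*$. If $i=y$, it has $u_x=0$. Define $\psi=(\psi_x,\psi_y)$ by
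\begin{equation}
p=\bigl(-1,\ \lambda_y(0)+\tfrac32t\bigr)+\eps\psi\quad(i=x),\qquad
p=\bigl(-\eps m(q),\ -1\bigr)+\eps^2\psi\quad(i=y),
\label{eq:psi}
\end{equation}
and put $\phi=\psi_i$. Then $\lambda_i=-1+\eps^k\phi$, so
\begin{equation}
0\le u_i\le U_i,\qquad u_i=U_i\ \text{where }\phi<0,\qquad u_i=0\ \text{where }\phi>0.
\label{eq:law}
\end{equation}
When $u_x=0$, Eq.~\eqref{eq:m} gives $\cL(m(q),0)=(3y,3x)+\eps(\tfrac12\dot g_x,g_x)$. Its leading term equals that of $\nabla g_y$, which is the cancellation behind $k=2$. Substituting Eq.~\eqref{eq:psi} into the costate equation yields
\begin{equation}
\cL\psi=\Gamma_\eps+\eps\,Dg^\top\psi,\qquad
\Gamma_\eps=
\begin{cases}
-\nabla g_x+(\lambda_y(0)+\frac32t)\nabla g_y,&i=x,\\
(\frac12\dot g_x,\ g_x)-m(q)\nabla g_x-\nabla\hat g,&i=y.
\end{cases}
\label{eq:psieq}
\end{equation}
At $\eps=0$, with $\lambda_y(0)=e$ if $i=x$, the forcing becomes
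\begin{equation}
\Gamma(q)=
\begin{cases}
(6x+3\lambda_y^*y,\ -3y+3\lambda_y^*x),&i=x,\\
(6xy+\frac32y\dot y,\ 3x^2-\frac32\dot xy),&i=y.
\end{cases}
\label{eq:Gamma}
\end{equation}
A \emph{limit extremal} is a triple $(q,u,\psi)$ that satisfies $\cL q=u$, $\cL\psi=\Gamma(q)$, $u_j=u_j^*$, and Eq.~\eqref{eq:law}.

Eliminating one component from $\cL\psi=F$ gives
\begin{equation}
\dddot\psi_x+\dot\psi_x=\dot F_x+2F_y,\qquad
\psi_y^{(4)}+\ddot\psi_y=\ddot F_y-3F_y-2\dot F_x.
\label{eq:elim}
\end{equation}
For a radial limit extremal, the first relation is
\begin{equation}
\dddot\phi+\dot\phi=S,\qquad S\coloneqq6\dot x-\tfrac32y+3\lambda_y^*\ell.
\label{eq:S}
\end{equation}
Differentiate it if $i=x$, and use the second relation if $i=y$. With Eq.~\eqref{eq:hcw}, both cases take the form
\begin{equation}
\phi^{(4)}+\ddot\phi=\beta u_i-\alpha,
\label{eq:fourth}
\end{equation}
where
\[
\begin{aligned}
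\beta&=6,&\alpha&=3x-15\ell-3\lambda_y^*u_y^*&&(i=x),\\
\beta&=-6y-\tfrac32\dot x,\qquad&\alpha&=9(x^2-3\ell x+\ell^2-\dot x^2)&&(i=y).
\end{aligned}
\]
Conversely, let $\phi$ solve Eq.~\eqref{eq:S} if $i=x$, or Eq.~\eqref{eq:fourth} if $i=y$. Then $\phi$ is the $i$th component of a solution of $\cL\psi=\Gamma(q)$, because Eq.~\eqref{eq:free} supplies every homogeneous scalar solution.

An exact extremal also satisfies Eq.~\eqref{eq:fourth}, with coefficients $\alpha_\eps$ and $\beta_\eps$. They are continuous functions of $(t,q,\dot q,\psi,\dot\psi,u_j,\lambda_y(0),\eps)$ that reduce to $\alpha$ and $\beta$ in the limit above. To see this, apply Eq.~\eqref{eq:elim} to the right-hand side $F$ of Eq.~\eqref{eq:psieq}. If $i=x$, then $F$ contains no velocities. If $i=y$, the only velocity in $F_y$ is $\dot x$, whose derivative contains no control. In both cases the control appears only at the last differentiation, and it appears affinely.

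\subsection{Threshold Arcs and Accumulating Zeros}

Suppose that, for some $\gamma>0$,
\begin{equation}
\gamma\le\alpha+\ddot\phi\le\beta U_i-\gamma
\label{eq:margin}
\end{equation}
on an interval. Equations~\eqref{eq:law} and~\eqref{eq:fourth} then imply
\begin{equation}
\phi\,\phi^{(4)}\le-\gamma|\phi|
\label{eq:fuller}
\end{equation}
almost everywhere on it. The next lemma contains the facts about Fuller behavior that we need. Part (a) uses the energy method for compactly supported solutions, as in~\cite{bernis}, and part (c) is the classical junction argument~\cite{robbins,mp}.

\begin{lemma}\label{lem:fuller}
There is an absolute constant $\eta>0$ such that every $\phi\in W^{4,\infty}$ satisfying Eq.~\eqref{eq:fuller} on an interval has the following properties there.
\begin{enumerate}
\item[(a)] If $|\phi|\le\eta\gamma s^4$ on $[t-s,t+s]$, then $\phi(t)=0$.
\item[(b)] Let $W=\dot\phi\ddot\phi-\phi\dddot\phi$. If $W(t_0)=0$ and $\phi$ is not identically zero on any right neighborhood of $t_0$, then all zeros of $\phi$ after $t_0$ are simple.
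\item[(c)] If, in addition to the assumptions of (b), $\phi$ and its first three derivatives vanish at $t_0$, then these zeros accumulate at $t_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), rescale so that $t=0$ and $s=\gamma=1$. Let $A$ and $A'$ be the maxima of $|\phi|$ on $[-1,1]$ and $[-\frac12,\frac12]$. We have
\[
\ddot\phi^2+|\phi|\le\ddot\phi^2-\phi\phi^{(4)}
=\tfrac12(\phi^2)^{(4)}-2(\phi\ddot\phi)^{(2)}.
\]
Multiply by $\chi=(1-t^2)^4$ and integrate by parts over $[-1,1]$. Since $|\ddot\chi|\le C\sqrt\chi$, Young's inequality gives
\[
\int_{-1}^1\chi\bigl(\tfrac12\ddot\phi^2+|\phi|\bigr)\le CA^2.
\]
On $[-\frac12,\frac12]$ it follows that $|\dot\phi|\le CA$ and that the integral of $|\phi|$ is at most $CA^2$. Hence
\[
A'^2\le\int_{-1/2}^{1/2}\bigl(\phi^2+2|\phi\dot\phi|\bigr)\le CA^3.
\]
For a small absolute $\eta$, the bound $A\le\eta$ therefore implies $16A'\le\eta$. The function $16\phi(t/2)$ satisfies the same hypotheses as $\phi$, and iteration gives $\phi(0)=0$.

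For (b), $\dot W=\ddot\phi^2-\phi\phi^{(4)}\ge\gamma|\phi|$, so $W>0$ after $t_0$. At a zero of $\phi$, this means $\dot\phi\ddot\phi>0$. For (c), suppose that $\phi$ had one strict sign just after $t_0$. Then $\phi^{(4)}$ would have the opposite sign, and four integrations from $t_0$ would give a contradiction.
\end{proof}

\subsection{Positivity of the Second-Order Fuel Terms}

The last term of Eq.~\eqref{eq:identity} will be governed by the quadratic forms
\[
\cB_x(\xi)=\int\bigl(3\xi_x^2-\tfrac32\xi_y^2+3\lambda_y^*\xi_x\xi_y\bigr),\qquad
\cB_y(\xi)=\int\bigl(\tfrac32\dot\xi_x\xi_y-3\xi_x^2\bigr).
\]
Fix $h_1\in(0,h]$, with $h_1<\pi\sqrt2$ if $i=x$ and $h_1<\pi$ if $i=y$. For clamped $\xi$, define
\[
\|\xi\|^2=\int\bigl(|\xi|^2+\dot\xi_j^2\bigr),\qquad
\rho(\xi)=\int_0^h|(\cL\xi)_j|+\int_{h_1}^h|(\cL\xi)_i|.
\]
Thus $\rho$ measures all forcing except that on the singular axis before time $h_1$.

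\begin{lemma}\label{lem:coercive}
There are constants $c_0,C_0>0$, depending only on $h$, $h_1$, and $p^*$, such that every clamped $\xi$ satisfies
\[
\cB_i(\xi)\ge2c_0\|\xi\|^2-C_0\,\rho(\xi)^2.
\]
\end{lemma}
\begin{proof}
Put $f=\cL\xi$ and $z=\xi_j$. Integration from $t=0$ gives
\begin{equation}
\dot\xi_y+2\xi_x=\int_0^tf_y,\qquad
\dot\xi_x-2\xi_y=\int_0^t(3\xi_x+f_x).
\label{eq:first}
\end{equation}
Eliminate $\xi_i$ with the first relation if $i=x$ and with the second if $i=y$. This gives $\|\xi\|\le C(\|\dot z\|_{L^2}+\rho)$. After one integration by parts, it also gives
\[
\cB_i(\xi)=\tfrac34\int(\dot z^2-\mu z^2)+O\bigl(\rho\|\dot z\|_{L^2}+\rho^2\bigr),
\]
where $\mu=\frac12$ if $i=x$ and $\mu=1$ if $i=y$.

Backward integration of $\cL\xi=f$ from $t=h$ shows that $|\xi|+|\dot\xi|\le C\rho$ on $[h_1,h]$. Let $z_0=z-tz(h_1)/h_1$ on $[0,h_1]$ and $z_0=0$ afterwards. Then $\|z-z_0\|_{H^1}\le C\rho$, and Wirtinger's inequality gives
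\[
\int(\dot z_0^2-\mu z_0^2)\ge\bigl(1-\mu h_1^2/\pi^2\bigr)\int\dot z_0^2.
\]
The factor on the right is positive, and Young's inequality absorbs the mixed terms.
\end{proof}

\section{Globally Optimal Chattering Controls}

We first construct limit extremals that leave the threshold while the balancing thrust $\alpha/\beta$ is strictly within its bounds. We then show that exact optima with nearby data converge to them and inherit this behavior.

\subsection{Reference Extremals}

Set $\Lambda=3C_0U_ih$ and $\theta=c_0/50$. We call a limit extremal $(q^*,u^*,\psi^*)$ a \emph{reference extremal} if there are times $0<t_1<t_2\le h$ and a number $Y>0$ with the following properties.
\begin{enumerate}
\item[R1.] On $[0,t_2]$, we have $|\lambda_j^*|\ne1$, and Eq.~\eqref{eq:margin} holds for some $\gamma>0$. Moreover, $\phi^*\equiv0$ on $[0,t_1]$ and $\phi^*\not\equiv0$ on $[t_1,t_2]$.
\item[R2.] Either $h_1=h$, or $\phi^*>\Lambda Y$ on $[h_1,h]$.
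\item[R3.] If $i=x$, then $Y=1$. If $i=y$, every admissible HCW trajectory with the same initial state satisfies $\max(|x|,|\dot x|,|y+Y|)<\theta Y$ on $[0,h]$.
\end{enumerate}
Property R1 implies $0<u_i^*<U_i$ on $[0,t_1]$. Properties R2 and R3 will give global optimality.

\begin{proposition}\label{prop:reference}
A reference extremal exists for every $h,U_x,U_y>0$ and either axis $i$. If $h<\pi\sqrt2$ and $U_y<2U_x$, there is one with $i=x$ and $\mathbf x_0=0$.
\end{proposition}
\begin{proof}
We obtain R1 from conditions at $t=0$ and then choose the initial states.

\step{Leaving the threshold.}
Suppose that $0<\alpha<\beta U_i$ at $t=0$, and that $S(0)=0$ if $i=x$. The controls are bounded, so we can choose $\gamma,t_2>0$ such that, on $[0,t_2]$ and along every admissible HCW trajectory with $u_j=u_j^*$,
\[
|\lambda_j^*|\ne1,\qquad 2\gamma\le\alpha\le\beta U_i-2\gamma,\qquad
t_2^2\,|\beta u_i-\alpha|\le\gamma.
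\]
Put $t_1=t_2/2$. On $[0,t_1]$, use $\phi=0$ and the feedback $u_i=\alpha/\beta$. If $i=x$, this keeps $S=0$, since $\dot S=\beta u_x-\alpha$.

For $\zeta>0$, restart at $t_1$ with $\phi=\zeta$ and $\dot\phi=\ddot\phi=\dddot\phi=0$. Between the switches of $u_j^*$, Eqs.~\eqref{eq:hcw}, \eqref{eq:law}, and~\eqref{eq:fourth} form an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has local solutions, which continue as long as they stay bounded~\cite[\S7]{filippov}. Bounded controls keep $q$ and $\phi$ bounded together with their derivatives, so a solution exists on $[t_1,h]$. If $i=x$, it satisfies Eq.~\eqref{eq:S}.

On $[t_1,t_2]$, Eq.~\eqref{eq:fourth} gives $|\ddot\phi|\le\gamma$, so Eq.~\eqref{eq:margin} holds. By Lemma~\ref{lem:fuller}(b), $\phi$ vanishes on no subinterval of $[t_1,t_2]$. Lemma~\ref{lem:fuller}(a) then forces
\[
\max_{[t_1,t_2]}|\phi|>\eta\gamma(t_1/4)^4,
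\]
since otherwise $\phi$ would vanish on the middle half of that interval. Let $\zeta\to0$ along a subsequence on which $q$ converges in $C^1$, $\phi$ in $C^3$, and $u$ weakly. The equations, the switching law, and the positive lower bound pass to the limit. Joining this limit to the initial arc gives a limit extremal with property R1.

\step{Radial class.}
Take $h_1=\min(h,1)$ and $e\in(-1,1)$ with $e+\frac32h>1$. For $K>0$, start from
\[
(x,y,\dot x,\ell)=(U_x,\,-4K,\,-K,\,0).
\]
Then $S(0)=0$ and $\alpha(0)=3U_x$, so the preceding construction applies. Uniformly in the control, $\dot x=-K\cos t+O(1)$, $y=-2K(1+\cos t)+O(1)$, and $\ell=O(1)$. Thus $S=3K(1-\cos t)+O(1)$, and Eq.~\eqref{eq:S} gives
\[
\phi^*(t)=3K\int_0^t\bigl(1-\cos(t-s)\bigr)(1-\cos s)\,ds+O(1).
\]
The integral is positive for $t>0$, so R2 holds for large $K$.

\step{Along-track class.}
Take $h_1=\min(h,1)$ and $a=(\sqrt5-1)/2$, so that $a+a^2=1$. For $M,K\ge1$, set $Y=MK$ and start from
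\[
(x,y,\dot x,\ell)=\bigl((2+a)K+1,\,-Y,\,0,\,K\bigr).
\]
Then $\alpha(0)=9(\sqrt5K+1)$ and $\beta(0)=6MK$. Uniformly in $M$ and in the control,
\[
x=K(2+a\cos t)+O(1),\quad \dot x=-Ka\sin t+O(1),\quad
\ell=K+O(1),\quad y+Y=O(K).
\]
Fix $M$ so large that R3 and $\alpha(0)<\beta(0)U_y$ hold for all $K\ge1$. These expansions give $\beta u_y-\alpha=9K^2G(t)+O(MK)$, where $G(t)=a(1-\cos t)+a^2(1-\cos2t)$. Hence
\[
\phi^*(t)=9K^2\int_0^t\bigl(t-s-\sin(t-s)\bigr)G(s)\,ds+O(MK).
\]
This integral is also positive for $t>0$. Since $\Lambda Y$ grows only linearly in $K$, property R2 holds for large $K$.

\step{Departure from the reference point.}
Take $i=x$, $h_1=h$, and $\mathbf x_0=0$. Choose $e<-1$ so close to $-1$ that $|e|U_y<2U_x$ and $e+\frac32h>-1$, with $e+\frac32h\ne1$. Initially $u_y^*=U_y$, so $S(0)=0$ and $0<\alpha(0)=3|e|U_y<6U_x$. The first step gives R1, and R2 and R3 hold with $Y=1$.
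\end{proof}

\subsection{Convergence of Exact Optima}

\begin{proposition}\label{prop:converge}
The boundary data $b^*$ of a reference extremal are interior. Let $(b_\nu,\eps_\nu)\to(b^*,0)$ with $\eps_\nu>0$, and take any optima of $\cP(b_\nu,\eps_\nu)$ with any associated multipliers. They are eventually normal, with $p_\nu\to p^*$ and $q_\nu\to q^*$ in $C^1$. Moreover, $\psi_\nu$ is bounded in $C^2$, and $\phi_\nu\to\phi^*$ in $C^2$.
\end{proposition}
\begin{proof}
It suffices to prove the convergence along a subsequence of any given subsequence.

\step{The HCW costate is unique.}
Suppose that $u^*$ satisfies Eq.~\eqref{eq:pmp} at $\eps=0$ with multipliers $(p_0,p)$. Since $0<u_i^*<U_i$ on $[0,t_1]$, the $i$th component of $p-p_0p^*$ vanishes there, and hence everywhere. By Eq.~\eqref{eq:free}, $p-p_0p^*$ is zero if $i=y$ and has the form $(0,\text{constant})$ if $i=x$. In the second case, the threshold condition at a switch of $u_y^*$ makes the constant zero. Thus $p=p_0p^*$.

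A supporting hyperplane of the reachable set at the target would give multipliers with $p_0=0$ and $p\ne0$, so $b^*$ is interior. Lemma~\ref{lem:limit} now gives a limit $(\bar q,\bar u,\bar p)$. The control $u^*$ is an HCW optimum, so it satisfies the minimum condition with $\bar p$. Therefore $\bar p=p^*$ and $\bar u_j=u_j^*$. Put $\xi=\bar q-q^*$, which is clamped.

\step{The rescaled costates are bounded.}
Suppose that $M_\nu=|\psi_\nu(0)|+|\dot\psi_\nu(0)|\to\infty$. By Eq.~\eqref{eq:psieq}, a subsequence of $\psi_\nu/M_\nu$ converges to a solution $\hat\psi\ne0$ of $\cL\hat\psi=0$. By Eq.~\eqref{eq:law}, $\bar u_i$ minimizes $\int\hat\psi_iv$ over $0\le v\le U_i$. So does $u_i^*$, because
\[
\int\hat\psi_i(\bar u_i-u_i^*)=\int\hat\psi\cdot\cL\xi=0.
\]
Hence $\hat\psi_i$ vanishes on $[0,t_1]$, and therefore everywhere. If $i=y$, this gives $\hat\psi=0$. If $i=x$, it gives the same conclusion because $\hat\psi_y(0)=0$ by Eq.~\eqref{eq:psi}. This contradiction shows that $M_\nu$ is bounded. Along a subsequence, $\psi_\nu\to\bar\psi$ in $C^2$, and $(\bar q,\bar u,\bar\psi)$ is a limit extremal.

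\step{The limit is the reference extremal.}
The two switching laws and R2 give
\[
\int\bigl(\Gamma(\bar q)-\Gamma(q^*)\bigr)\cdot\xi
=\int(\bar\phi-\phi^*)(\bar u_i-u_i^*)
\le-\int|\phi^*|\,|\bar u_i-u_i^*|
\le-\Lambda Y\rho(\xi).
\]
If $i=x$, the left side equals $2\cB_x(\xi)$. If $i=y$, integration by parts turns it into
\[
\int\Bigl[-\tfrac34(y^*+3\bar y)\dot\xi_x\xi_y+6\bar y\,\xi_x^2
+(9x^*+3\bar x)\xi_x\xi_y-\tfrac32\dot x^*\xi_y^2\Bigr].
\]
By R3, this differs from $2Y\cB_y(\xi)$ by at most $25\theta Y\|\xi\|^2$. In both cases, Lemma~\ref{lem:coercive} and $\rho(\xi)\le U_ih$ give
\[
3c_0\|\xi\|^2\le2C_0\rho(\xi)^2-\Lambda\rho(\xi)\le0.
\]
Thus $\bar q=q^*$ and $\bar u=u^*$. The switching law makes $\bar\phi$ vanish on $[0,t_1]$. The difference $\bar\phi-\phi^*$ is analytic because $\cL(\bar\psi-\psi^*)=0$, so it vanishes everywhere.
\end{proof}

\subsection{Every Duration and Either Axis}

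\begin{proposition}\label{prop:main}
Let $h,U_x,U_y>0$ and $i\in\{x,y\}$. There are a nonempty open set $\mathcal O\subset\mathbb R^8$, an interval $I\subset(0,h)$ of positive length, and constants $\eps_0,\kappa,c>0$ such that, for all $b\in\mathcal O$ and $0<\eps<\eps_0$, problem $\cP(b,\eps)$ has a unique optimal control $u$. It has the following properties.
\begin{enumerate}
\item On $I$, the thrust is intermediate: $\kappa\le u_i\le U_i-\kappa$.
\item The component $u_i$ alternates between $0$ and $U_i$ on an infinite sequence of adjacent intervals that accumulate at a time $t_*\in(0,h)$.
\item Every feasible pair $(\tilde q,\tilde u)$ satisfies
\begin{equation}
J(\tilde u)-J(u)\ge c\,\eps^k\|\tilde q-q\|^2.
\label{eq:growth}
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a reference extremal from Proposition~\ref{prop:reference}, and let $\mathcal O$ be a small neighborhood of $b^*$. An optimum exists by Lemma~\ref{lem:limit}. By Proposition~\ref{prop:converge}, the estimates below hold for every optimum once $\mathcal O$ and $\eps_0$ are small enough.

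\step{Intermediate thrust and chattering.}
On $[0,t_2]$ we have $u_j=u_j^*$, and $\alpha_\eps$, $\beta_\eps$, and $\ddot\phi$ are uniformly close to their reference values. Equations~\eqref{eq:margin} and~\eqref{eq:fuller} therefore hold for the exact extremal, with $\gamma/2$ in place of $\gamma$. On $[0,t_1]$, $\phi$ is uniformly small, so Lemma~\ref{lem:fuller}(a) gives $\phi\equiv0$ on $I=[t_1/4,3t_1/4]$. There $u_i=\alpha_\eps/\beta_\eps$, which proves the first property.

Since $\phi^*\not\equiv0$ on $[t_1,t_2]$, the same is true of $\phi$. The maximal interval containing $I$ on which $\phi$ vanishes thus ends at some $t_*<t_2$. By Lemma~\ref{lem:fuller}(b) and (c), the zeros of $\phi$ in $(t_*,t_2]$ are simple and accumulate at $t_*$. Each is a switch, which proves the second property.

\step{Expansion of the fuel identity.}
Let $\xi=\tilde q-q$. We claim that
\begin{equation}
J(\tilde u)-J(u)=E_x+E_y-\eps D+\eps^k\bigl(Y\cB_i(\xi)+\mathcal E\bigr),\qquad
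|\mathcal E|\le c_0Y\|\xi\|^2,
\label{eq:expand}
\end{equation}
where $D=0$ if $i=x$ and $D=\int m(\xi)\tilde u_x$ if $i=y$. For $i=x$, this follows from Eqs.~\eqref{eq:g} and~\eqref{eq:identity}, because $p$ is close to $p^*$.

For $i=y$, Eq.~\eqref{eq:m} gives
\[
m(\xi)(\cL\xi)_x=3\xi_x\xi_y+\frac{d}{dt}\Bigl(m(\xi)^2-\tfrac34\xi_x^2\Bigr),
\]
so $\int3\xi_x\xi_y=D+\eps\int m(\xi)\,\delta g_x$. Combining this with Eq.~\eqref{eq:psi} and $R[g_y]=3\xi_x\xi_y+\eps R[\hat g]$ gives
\[
\int p\cdot R[g]=-D-\eps\int\bigl(m(\xi)\,\delta g_x+m(q)R[g_x]+R[\hat g]\bigr)+O(\eps^2)\|\xi\|^2.
\]
The strict bounds in R3 also hold along both exact trajectories. Replace $x$, $\dot x$, $y$, and $\eps$ by $0$, $0$, $-Y$, and $0$ in the coefficients of the integrand. Its three terms become
\[
-3Ym(\xi)\xi_y,\qquad Y\bigl(-3\xi_x^2+\tfrac32\xi_y^2\bigr),\qquad
Y\bigl(6\xi_x^2-\tfrac92\xi_y^2\bigr),
\]
whose integrals sum to $-Y\cB_y(\xi)$. The three errors are at most $8$, $5$, and $12$ times $\theta Y\|\xi\|^2$, up to $O(\eps)\|\xi\|^2$. Since $25\theta=c_0/2$, Eq.~\eqref{eq:expand} follows.

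\step{Quadratic growth and uniqueness.}
Put $d_j=\int|\delta u_j|$ and $d_i=\int_{h_1}^h|\delta u_i|$. If $h_1<h$, then $\phi>\Lambda Y$ and $u_i=0$ on $[h_1,h]$. In all cases $d_i\le U_ih$, and Eq.~\eqref{eq:gap} gives
\[
E_i\ge\eps^k\Lambda Yd_i\ge3\eps^kYC_0d_i^2.
\]
We also have $E_j-\eps D\ge c_1d_j^2$ for a fixed $c_1>0$. If $i=y$, this holds because $\lambda_x$ is small and $m(\xi)$ is bounded, so that $E_x-\eps D\ge d_j/2$. If $i=x$, then $\dot\lambda_y\ge1$, so $||\lambda_y|-1|<s$ only on a set of measure at most $4s$. Hence $E_y\ge s(d_j-8U_ys)$, and we take $s=d_j/(16U_y)$.

Finally, $\cL\xi=\delta u+\eps\,\delta g$ gives $\rho(\xi)^2\le3d_i^2+3d_j^2+C\eps^2\|\xi\|^2$. Substituting these bounds and Lemma~\ref{lem:coercive} into Eq.~\eqref{eq:expand} yields
\[
J(\tilde u)-J(u)\ge(c_1-3\eps^kYC_0)\,d_j^2+\eps^kY(c_0-C\eps^2)\|\xi\|^2.
\]
This proves Eq.~\eqref{eq:growth} for small $\eps$, and uniqueness follows.
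\end{proof}

\begin{corollary}\label{cor:rdv}
Let $h<T/\sqrt2$ and $U_y<2U_x$. There is a nonempty open set of initial states for which, for all small $\eps>0$, the minimum-fuel rendezvous with $\mathbf x_f=0$ is unique and has an intermediate-thrust arc and infinitely many radial switches. The same holds for departures from $\mathbf x_0=0$ to a nonempty open set of targets.
\end{corollary}
\begin{proof}
For departures, apply the preceding proof to the reference extremal with $\mathbf x_0=0$. Replacing $t$ by $h-t$ and reversing the signs of $y$ and $u_y$ preserves Eq.~\eqref{eq:dyn} and the fuel. It turns a departure into a rendezvous.
\end{proof}

\begin{remark}
We may take $\mathcal O$ to consist of interior data. Fix $b\in\mathcal O$ and let $\eps\to0$. Lemma~\ref{lem:limit} gives an HCW costate with $\lambda_i=-1$ on $I$, and hence everywhere, so $b$ is singular on axis $i$. For $h\le T$, the same data therefore have an HCW optimum with at most five switches~\cite{ib}. If $i=y$, the exact optimum has $u_x=0$, so it is also optimal for a spacecraft with along-track thrusters only.
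\end{remark}

\section{Fuel Cost of a Finite Switch Budget}

Let $J_{\min}(b,\eps)$ be the minimum fuel. Let $J_n(b,\eps)$ be the infimum of $J$ over feasible bang/off controls with $n_x+n_y\le n$, with value $+\infty$ if there are none. On $\mathcal O$, $J_{\min}$ lies between two positive constants, so the following orders also describe the relative excess fuel.

\begin{proposition}\label{prop:price}
In Proposition~\ref{prop:main}, one can choose $\mathcal O$, $\eps_0$, and constants $c,C,n_0>0$ so that
\[
c\,\frac{\eps^k}{n^4}\le J_n(b,\eps)-J_{\min}(b,\eps)\le C\,\frac{\eps^k}{n^4}
\]
for all $b\in\mathcal O$, $0<\eps<\eps_0$, and $n\ge n_0$. Here $k=1$ if $i=x$ and $k=2$ if $i=y$. The lower bound holds for every $n\ge1$.
\end{proposition}
\begin{proof}
Let $(q,u)$ be the optimum. All constants below are independent of $b$, $\eps$, and $n$.

\step{Lower bound.}
A bang/off competitor divides $I$ into at most $n+1$ arcs. On each arc, $\delta u_i$ has one sign and $|\delta u_i|\ge\kappa$. The arcs of length at least $|I|/(2n+2)$ cover at least half of $I$. On each such arc $[s,s+L]$, set
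\[
\chi(t)=\pm L^{-4}(t-s)^2(s+L-t)^2,
\]
with the sign of $\delta u_i$, and set $\chi=0$ elsewhere. Then $|\chi|\le1$ and $|\ddot\chi|\le Cn^2$. Integration by parts gives
\[
\frac{\kappa|I|}{60}\le\int\chi\,\delta u_i
=\int\chi\bigl((\cL\xi)_i-\eps\,\delta g_i\bigr)\le Cn^2\|\xi\|.
\]
Equation~\eqref{eq:growth} now gives the lower bound.

\step{A four-parameter correction.}
For small $w\in\mathbb R^4$, form an admissible control $u^w$ by adding $w_1+w_2\cos t+w_3\sin t$ to $u_i$ on $I$. If $i=y$, also add $w_4t$ there. If $i=x$, instead move the first along-track switch by $w_4$. Let $A$ be the derivative at $w=0$ of the HCW endpoint of $u^w$.

The matrix $A$ is invertible. Indeed, a covector annihilating its range gives a solution of Eq.~\eqref{eq:free} whose $i$th component is orthogonal to itself on $I$, and hence is zero. If $i=x$, its other component also vanishes at the switch. In both cases the solution is zero. The matrix $A$ varies only with the switch time, which stays close to its reference value, so $A^{-1}$ is uniformly bounded.

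\step{Replacement by pulses.}
We apply moment matching, as in~\cite{ib}, on short cells. Divide $[0,h]$ into $N$ equal cells, and call a cell active if $\phi$ has at least four zeros in it. Every cell that overlaps $I$ in an interval is active. Since $\phi^{(4)}$ is uniformly bounded, Rolle's theorem gives $|\phi|\le CN^{-4}$ on active cells. On any other cell, $u_i^w=u_i$ is bang/off with at most three switches.

On each active cell, replace $u_i^w$ by one pulse of height $U_i$ with the same integral and first moment. The pulse fits in the cell because $0\le u_i^w\le U_i$. The resulting control $\tilde u$ is bang/off, has at most $4N+2$ switches, and depends continuously on $w$ in $L^1$. The function
\[
P(t)=\int_0^t(t-s)(\tilde u_i-u_i^w)(s)\,ds
\]
vanishes with its derivative at all cell boundaries, so $|P|\le CN^{-2}$. Integrate twice by parts in the HCW variation-of-constants formula, and apply Gronwall's inequality to the term $\eps\,\delta g$. This gives
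\[
\max|\xi|\le C(|w|+N^{-2}),\qquad
\tilde{\mathbf x}(h)-\mathbf x_f=Aw+O\bigl(\eps|w|+|w|^2+N^{-2}\bigr).
\]
For a fixed large $C_1$, small $\eps$, and large $N$, the continuous map $w\mapsto w-A^{-1}(\tilde{\mathbf x}(h)-\mathbf x_f)$ sends the ball $|w|\le C_1N^{-2}$ into itself. By Brouwer's theorem, $\tilde u$ is feasible for some $w$ in this ball.

\step{Fuel of the replacement.}
For this $w$, we have $\max|\xi|\le CN^{-2}$, and Eq.~\eqref{eq:first} gives $\|\xi\|\le CN^{-2}$. Both $u_i$ and $\tilde u_i$ are nonnegative, and they differ only on active cells. Hence
\[
E_i=\eps^k\int\phi\,\delta u_i\le C\eps^kN^{-4}.
\]
If $i=y$, then $E_j=D=0$. If $i=x$, the identity $\int(\cL\xi)_y=0$ gives $U_y|w_4|=\eps\bigl|\int\delta g_y\bigr|\le C\eps N^{-2}$. Since $|\lambda_y|=1$ at the original switch, $E_y\le Cw_4^2\le C\eps^2N^{-4}$. In both cases, Eq.~\eqref{eq:expand} gives $J(\tilde u)-J(u)\le C\eps^kN^{-4}$. Take $N=\lfloor(n-2)/4\rfloor$.
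\end{proof}

\section{Conclusions}

For interior data and durations below one orbit, the HCW bound of four radial and six along-track switches can fail in the small-scale Keplerian problem only at singular data. It does fail in both singular classes. At every duration and every ratio of thrust bounds, each class contains an open set on which inverse-square gravity selects a unique optimum with intermediate thrust and infinitely many switches. On these sets, no adjustment of the event times of a finite firing sequence reaches the exact optimum.

The fuel lost by finite sequences is nevertheless small. On the same sets, a large budget of $n$ switches costs a fraction of order $\eps n^{-4}$ of the fuel in the radial class and $\eps^2n^{-4}$ in the along-track class. A classification of all singular data remains open. So does the case of thrust axes attached to the maneuvering spacecraft's own local vertical, which has the same HCW limit but different higher-order terms.

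\begin{thebibliography}{99}

\bibitem{abm} A. Agrachev, I. Beschastnyi, and M. Motta. Singular extremals of optimal control problems with $L^1$ cost. arXiv:2511.21527, 2025.

\bibitem{bernis} F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. \emph{Communications in Partial Differential Equations}, 9:271--312, 1984.

\bibitem{cgpt} M. Caponigro, R. Ghezzi, B. Piccoli, and E. Tr\'elat. Regularization of chattering phenomena via bounded variation control. arXiv:1303.5796, 2013.

\bibitem{carter84} T. E. Carter. Fuel-optimal maneuvers of a spacecraft relative to a point in circular orbit. \emph{Journal of Guidance, Control, and Dynamics}, 7:710--716, 1984.

\bibitem{carter87} T. E. Carter. Singular fuel-optimal space trajectories based on linearization about a point in circular orbit. \emph{Journal of Optimization Theory and Applications}, 54:447--470, 1987.

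\bibitem{ccc} Z. Chen, J.-B. Caillau, and Y. Chitour. $L^1$-minimization for mechanical systems. \emph{SIAM Journal on Control and Optimization}, 54:1245--1265, 2016. arXiv:1506.00569.

\bibitem{cw} W. H. Clohessy and R. S. Wiltshire. Terminal guidance system for satellite rendezvous. \emph{Journal of the Aerospace Sciences}, 27:653--658, 1960.

\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, Dordrecht, 1988.

\bibitem{fuller} A. T. Fuller. Study of an optimum non-linear control system. \emph{Journal of Electronics and Control}, 15:63--71, 1963.

\bibitem{hajek} O. H\'ajek. $L_1$-optimization in linear systems with bounded controls. \emph{Journal of Optimization Theory and Applications}, 29:409--436, 1979.

\bibitem{ib} T. Z. Inci and B. Boyacioglu. Switching structure and finite-event optima for one-orbit minimum-fuel in-plane HCW maneuvers. arXiv:2611.19406, 2026.

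\bibitem{kupka} I. A. K. Kupka. The ubiquity of Fuller's phenomenon. In H. J. Sussmann, editor, \emph{Nonlinear Controllability and Optimal Control}, pages 313--350. Dekker, New York, 1990.

\bibitem{lm} E. B. Lee and L. Markus. \emph{Foundations of Optimal Control Theory}. Wiley, New York, 1967.

\bibitem{marchal} C. Marchal. Chattering arcs and chattering controls. \emph{Journal of Optimization Theory and Applications}, 11:441--468, 1973.

\bibitem{marec} J.-P. Marec. \emph{Optimal Space Trajectories}. Elsevier, Amsterdam, 1979.

\bibitem{mp} J. P. McDanell and W. F. Powers. Necessary conditions for joining optimal singular and nonsingular subarcs. \emph{SIAM Journal on Control}, 9:161--173, 1971.

\bibitem{morelli} A. C. Morelli, C. Giordano, R. Bonalli, and F. Topputo. Characterization of singular arcs in spacecraft trajectory optimization. arXiv:2311.04123, 2023.

\bibitem{robbins} H. M. Robbins. Optimality of intermediate-thrust arcs of rocket trajectories. \emph{AIAA Journal}, 3:1094--1098, 1965.

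\bibitem{vdh} J. C. van der Ha. Analytical solutions for fuel-optimal rendezvous by finite-thrust arcs. 42nd Congress of the International Astronautical Federation, Paper IAF-91-363, 1991.

\bibitem{zb} M. I. Zelikin and V. F. Borisov. \emph{Theory of Chattering Control}. Birkh\"auser, Boston, 1994.

\bibitem{ztc} J. Zhu, E. Tr\'elat, and M. Cerf. Planar tilting maneuver of a spacecraft: singular arcs in the minimum time problem and chattering. arXiv:1504.06219, 2015.

\end{thebibliography}
\end{document}
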